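# How Much Grounding Does Interaction-Grounded Learning Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose a device has learned to serve its user from brain signals alone. Must it now be able to tell from those signals when the user is pleased? Interaction-Grounded Learning (IGL) was founded on the premise that it must. We show that the premise holds only in a weak form. With $K$ actions and $K^d$ policies, regret $\mathcal R$ over $T$ rounds requires that a decoder with reward correlation of order $\sqrt{KdT}/\mathcal R$ be learnable, and decoders this weak suffice. This gives a formula for the minimax regret of *every* family of feedback distributions. The formula is tight up to logarithms for fixed $K$, and up to an additive warm-up cost for general $K$. For feedback on $M$ symbols, with the other parameters fixed, the regret is $\tilde\Theta(\min\{T,\ M^{2/3}+(MT)^{1/3}+\sqrt T\})$. In particular, near-optimal play begins at horizons where no method can decode the reward with non-vanishing correlation.

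## 1 Introduction

In IGL (Xie et al., 2021), a learner never sees its reward. It sees a feedback signal that encodes the reward in an unknown way. Xie et al. take it as given that success requires learning to evaluate this signal. Their algorithm explores until it has a decoder comparable to the best in its class, and then attains regret $\tilde O(T^{2/3})$.

We ask whether this step is necessary. A learner might compare actions through coincidences among many signals, without being able to interpret any single one. The distinction matters for rich feedback such as EEG or speech, where fitting an accurate decoder may take longer than the device is in use.

### Our contribution

Section 2 defines a non-interactive *grounding curve*. It records how strong a decoder can be trained from feedback on a bad policy, which is costly, and feedback on a good policy, which is nearly free.

Section 3 converts an arbitrary low-regret learner into a trainer of weak decoders. Section 4 gives an algorithm that needs only such a trainer. Together they express the minimax regret through the grounding curve, with no structural assumption on the family of feedback distributions.

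Section 5 computes the regret for finite alphabets, where it passes through four phases. In two of them, optimal learners have vanishing average regret and yet cannot decode the reward.

## 2 Problem Definition

In each round the learner sees an i.i.d. context $x$ and chooses one of $K\ge3$ actions $a$. A hidden reward $r\in\{0,1\}$ has mean $R(x,a)$, and the learner observes feedback $y$.

**Assumption 1 (Conditional independence).** Given $(x,a,r)$, the feedback has law $P_r$. The *code* $(P_0,P_1)$ belongs to a known family $\mathcal C$.

Write $P_w=(1-w)P_0+wP_1$, with expectation $\mathbb E_w$. A policy with expected reward $V(\pi)$ produces feedback with law $P_{V(\pi)}$. A *problem* is a policy class $\Pi$ with $|\Pi|\le K^d$, for an integer $d\ge1$, together with a policy $\pi_{\rm bad}$. Let $V^\star=\max_\Pi V$. The regret is $TV^\star-\mathbb E\sum_{t\le T}R(x_t,a_t)$.

**Assumption 2 (Identifiability).** For a fixed $\gamma\in(0,1/4]$,
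$$2V(\pi_{\rm bad})+\gamma\le V^\star\le1-\gamma .$$

**Remark 1.** The left inequality follows from Assumption 2 of Xie et al. (2021) whenever $\gamma\le\eta$. The right inequality is an additional restriction: no policy in $\Pi$ is perfect.

An *instance* is a context distribution, reward function and code satisfying both assumptions. Let $\mathrm{Reg}^\star(T)$ be the supremum over problems of the minimax regret over instances. The learner knows the problem, $\mathcal C$, $\gamma$ and $T$.

The constants $c,C$ and those hidden in $O,\lesssim,\asymp$ depend only on $\gamma$. The notation $\tilde O$ also hides powers of $\log(KT)$.

A decoder is a real function $\psi$ of the feedback, with slope $\Delta\psi=\mathbb E_1\psi-\mathbb E_0\psi$. It has *strength* $\rho$ if
$$\|\psi\|^2:=\mathbb E_{1/2}\psi^2\le1\qquad\text{and}\qquad\Delta\psi\ge\rho .$$
After centering and scaling, the slope is twice the correlation of $\psi(y)$ with a fair reward. In particular, $\rho\le2$.

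**Definition (Grounding curve).** A *trainer* is a randomized map from $n$ draws of $P_b$ and $u$ draws of $P_v$ to a decoder. Let $\rho_\gamma(n,u)$ be the supremum of the strengths that a single trainer attains with probability at least $3/4$, for every code in $\mathcal C$ and all $b\ge0$ and $v$ with $2b+\gamma\le v\le1-\gamma$.

With the convention $1/0=\infty$, define
$$\Phi_\gamma(t)=\min\Big\{t,\ \min_{n\ge1}\Big[n+\frac{\sqrt{Kdt}}{\rho_\gamma(n,t)}\Big]\Big\},\qquad \bar\Phi_\gamma(T)=\max_{t\le T}\Phi_\gamma(t).$$
The bracket is the cost of $n$ deliberately bad rounds, followed by bandit learning through the resulting decoder.

## 3 Grounding from Low Regret

The *tabular problem* has contexts $[d]$ and actions $\{0,\dots,K-1\}$. Its class $\Pi$ contains all $K^d$ deterministic policies, and $\pi_{\rm bad}$ always plays action $0$.

**Theorem 1.** *Let $\mathcal C$ be any family and let $T\ge40Kd$. Suppose some learner has regret at most $\mathcal R\in(0,cT]$ on every instance of the tabular problem. Then*
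$$\rho_{2\gamma}(n,2T)\gtrsim\frac{\sqrt{KdT}}{\mathcal R}\qquad\text{for some }n=O(\mathcal R).$$
*Consequently, $\mathrm{Reg}^\star(T)\gtrsim\bar\Phi_{2\gamma}(T)$ for all $T\ge1$.*

***Proof Sketch.*** The learner must notice when one action improves by $\varepsilon\asymp\mathcal R/T$ in one context. It must do so within $N\asymp T/(Kd)$ plays of that action. Its decision to keep playing the action is therefore a test on $N$ feedback samples. Simulating the rest of its run takes only $O(\mathcal R)$ bad samples. The next lemma turns this test into a function of one sample.

**Lemma 1.** *Let $B=P_b$ and $Q=P_v$, where $b<v$ and $v\in[\gamma,1-\gamma]$. Put $Q_s=(1-s)Q+sB$ and let $0<\varepsilon\le\gamma/10^4$. Let $F$ be a random $[0,1]$-valued function of $N$ samples, independent of them. Suppose its mean is at least $0.98$ under $Q^N$ and at most $0.02$ under $Q_\varepsilon^N$.*

*Given $F$, $2N$ draws from $Q$, and a Poisson number of draws from $B$ with mean at most $4\varepsilon N$, one can construct a decoder of strength $c/(\varepsilon\sqrt N)$ with probability at least $0.77$.*

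The full proofs are in Appendix A.1. ∎

**Remark 2.** The theorem does not say that the learner stores a decoder. It says that one can be built by calling the learner as a black box, using the kind and amount of data that the learner could itself afford.

## 4 An Interactive Algorithm

Good feedback becomes cheap only after a good policy has been found. We pay for the first such policy with a warm-up of cost
$$W=\inf_{n,u\ge1}\Big[n+Ku+\frac{Kd}{\rho_{\gamma/2}(n,u)^2}\Big].$$
A uniformly random action, accepted with probability $\pi(a|x)$, yields a draw from $P_{V(\pi)}$. The acceptance rate is $1/K$, and one batch of uniform rounds serves all policies at once.

**Selection.** The routine $\mathrm{Select}(\mathcal F,\Pi',\rho)$ takes finite sets of decoders and policies.

1. Clip each decoder to $[-1/\rho,1/\rho]$, and add its negative to the set.
2. Collect $\lceil C\log(2T|\mathcal F||\Pi'|)/\rho^2\rceil$ fresh feedback samples for each policy in $\Pi'\cup\{\pi_{\rm bad}\}$.
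3. Discard any decoder whose empirical second moment exceeds $4$ for some policy.
4. Return the remaining pair $(\pi,\psi)$, with $\pi\in\Pi'$, that maximizes $\hat V(\pi,\psi)-\hat V(\pi_{\rm bad},\psi)$. Here $\hat V(\pi,\psi)$ is the empirical mean of $\psi$ under $\pi$.

Step 4 is the objective of Xie et al. (2021), applied to variance-normalized decoders.

**Algorithm 1.** Write $\Phi=\Phi_{\gamma/2}$ and $J=\lceil C\log 2T\rceil$. Stop after $T$ rounds.

*Warm-up.* Choose $(n_0,u_0)$ attaining $W$ within a factor of $2$, and a trainer of strength $\rho_0=\rho_{\gamma/2}(n_0,u_0)/2$. Repeat $J$ times: play $\pi_{\rm bad}$ for $n_0$ rounds, play uniformly for $8Ku_0$ rounds, and train one decoder for each $\pi\in\Pi$ that has $u_0$ accepted samples. With $\mathcal F$ the resulting set, let $(\pi^\circ,\psi^\circ)=\mathrm{Select}(\mathcal F,\Pi,\rho_0)$ and $\pi_1=\pi^\circ$.

*Epochs $t=1,2,4,\dots$* If $\Phi(t)=t$, play $\pi^\circ$ for $t$ rounds and set $\pi_{2t}=\pi^\circ$. Otherwise let $n$ attain $\Phi(t)$, choose a trainer of strength $\rho=\rho_{\gamma/2}(n,t)/2$, and proceed as follows.

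1. Train $J$ decoders, each on $n$ rounds of $\pi_{\rm bad}$ and $t$ rounds of $\pi_t$. Choose $\psi$ by $\mathrm{Select}$ with $\Pi'=\{\pi_t\}$.
2. Run EXP4 (Auer et al., 2002) for $t$ rounds with gains $\psi(y)$. Let $\hat\pi$ be the time average of its mixtures over $\Pi$.
3. Play each of $\hat\pi$ and $\pi^\circ$ for $\lceil C\log(2T)/\rho_0^2\rceil$ rounds. Set $\pi_{2t}=\hat\pi$ if $\hat V(\hat\pi,\psi^\circ)\ge\hat V(\pi^\circ,\psi^\circ)-\gamma\rho_0/32$, and $\pi_{2t}=\pi^\circ$ otherwise.

### 4.1 Analysis of Algorithm 1

**Theorem 2.** *For every family $\mathcal C$ and every $T$,*
$$c\,\bar\Phi_{2\gamma}(T)\ \le\ \mathrm{Reg}^\star(T)\ \le\ \tilde O\big(\bar\Phi_{\gamma/2}(T)+\min\{T,W\}\big).$$
*Moreover, $\min\{T,W\}\le2(K+2)\,\bar\Phi_{\gamma/2}(T)$.*

Thus, for fixed $K$, the minimax regret is $\bar\Phi$ at every horizon, up to logarithms and a constant factor in $\gamma$. The same holds for every $K$ once $\bar\Phi_{\gamma/2}(T)\ge W$.

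***Proof Sketch.*** Each epoch's policy supplies cheap data for the next decoder, which in turn improves the policy. Two lemmas control these steps.

**Lemma 2.** *Suppose $\mathcal F$ contains a decoder of strength $\rho$, and $v':=\max_{\Pi'}V\ge2V(\pi_{\rm bad})+\gamma/2$. With probability at least $1-T^{-2}$, the output of $\mathrm{Select}$ satisfies*
$$V(\pi)\ge v'-\gamma/4,\qquad\Delta\psi\ge\rho/4,\qquad\max\{\mathbb E_0\psi^2,\mathbb E_1\psi^2\}\le16/\gamma .$$

**Lemma 3.** *Given such a $\psi$, every initial segment of step 2 has regret $\tilde O(\sqrt{Kdt}/\rho)$. The same bound holds for $t\,\mathbb E[V^\star-V(\hat\pi)]$.*

Step 3 prevents an unlucky epoch from spoiling later ones. The details are in Appendix A.2. ∎

**Remark 3.** In the original setting, a finite class $\Psi$ of $[0,1]$-valued decoders contains one of slope $\alpha$. Maximizing the empirical difference of means gives $\rho_{\gamma/2}(n,n)\gtrsim\alpha$ at $n=O(\log(2|\Psi|)/\alpha^2)$, by Hoeffding's inequality. Theorem 2 then gives regret $\tilde O(\sqrt{KdT}/\alpha+K\log|\Psi|/\alpha^2)$. The next section shows that even this bound can be polynomially loose.

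## 5 Failure of Decoding in Successful IGL

Let $\mathcal C$ consist of all codes on $M\ge2$ symbols with $\mathrm{TV}(P_0,P_1)\ge\alpha$, where $0<\alpha\le1/8$. This is the original setting with $\Psi$ the class of all binary decoders, so $\log|\Psi|\asymp M$. Put
$$H(T)=\frac{\sqrt{KdT}}{\alpha}+\Big(\frac{KdM(M+T)}{\alpha^4}\Big)^{1/3}.$$

**Theorem 3.** *For this family, $\mathrm{Reg}^\star(T)\gtrsim\min\{T,H(T)\}$. The bound is attained up to logarithms at every $T$ when $K$ is fixed. It is attained up to logarithms for every $K$ when $T\ge K^2(M+\sqrt{dM}/\alpha^2)$.*

**Theorem 4.** *Let $\mathcal R\ge1$. Suppose that, on every instance of the tabular problem, a learner has regret at most $\mathcal R$ and ends by outputting a decoder of strength $\rho$ with probability at least $7/8$. Then*
$$\rho^2\lesssim\frac{\alpha^4\,\mathcal R\min\{T,M\}}{M^2}+\frac{\alpha^2}{M}.$$

For fixed $K,d,\alpha$, and ignoring logarithms, we obtain the following picture.

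| Horizon | Minimax regret | Cap on an optimal learner's decoder strength |
|---|---|---|
| $T\le M^{2/3}$ | $T$ | $M^{-1/3}$ |
| $M^{2/3}\le T\le M$ | $M^{2/3}$ | $T^{1/2}M^{-2/3}$ |
| $M\le T\le M^2$ | $(MT)^{1/3}$ | $(T/M^2)^{1/6}$ |
| $T\ge M^2$ | $\sqrt T$ | $1$ |

In the last three rows the cap equals $\sqrt T/\mathcal R$, so the strength in Theorem 1 cannot be improved.

For $M^{2/3}\ll T\ll M$, average regret vanishes. Yet Theorem 4 with $\mathcal R=T$ shows that no learner can guarantee non-vanishing correlation, however much regret it accepts. For $M\ll T\ll M^2$, constant correlation costs regret $\Omega(M)$, far above the optimum.

***Proof Sketch.*** Both theorems follow from an estimate of the grounding curve, proved in Appendix A.3.

**Lemma 4.** *Let $\gamma\le1/2$ and $n\le u$, and put*
$$\kappa(n,u)^2=\alpha^2\,\frac{\min\{u,M\}}{M}\,\min\Big\{1,\frac{n\alpha^2}{M}\Big\}.$$

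*(a) If $n\kappa^2\ge C$, then $\rho_\gamma(2n,3u)\gtrsim\kappa$.*

*(b) In all cases, $\rho_\gamma(n,u)^2\lesssim\kappa^2+\alpha^2/M$.* ∎

**Remark 4.** Xie et al. (2021) show that unsupervised analysis of the feedback cannot solve IGL on its own. Plentiful feedback from one policy still affects the rate. Restricting trainers to $u=n$ would raise both middle rows of our formula to at least $(M^2T)^{1/4}$.

## 6 Related Work

Later work on IGL allows the feedback to depend on the action (Xie et al., 2022) or the context (Maghakian et al., 2022; Zhang et al., 2024). It also treats multi-step problems (Zhang et al., 2026) and information-based objectives (Hu et al., 2024). These methods fit a decoder, and the regret bounds of Zhang et al. (2024) are of order $T^{2/3}$. We know of no earlier result on whether decoding is necessary, and no earlier regret characterization for general families of codes.

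The closest statistical work is on likelihood-free hypothesis testing. Gerber and Polyanskiy (2022) show that testing is possible without estimating the distributions. Gerber, Han and Polyanskiy (2023) show that weak, low-variance classifiers give near-optimal tests for several specific classes. Their discrete construction anticipates the rate in Lemma 4(a), up to logarithms. Gerber, Jiang, Polyanskiy and Sun (2023) study the detection of a small mixture weight, which is the task in Lemma 1.

The exponent $2/3$ in $M$ comes from closeness testing (Chan et al., 2014; Bhattacharya and Valiant, 2015). Our proof of Lemma 4 adapts the flattening step and the heavy-and-light construction of Diakonikolas and Kane (2016).

Turning a distinguisher into a predictor goes back to Yao (1982), and underlies reductions from learning to refutation (Vadhan, 2017; Kothari and Livni, 2018). Lemma 1 is a hybrid argument of this kind that also tracks variance. The reward functions in Theorem 1 follow the usual bandit lower-bound pattern (Auer et al., 2002).

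## 7 Discussion

An IGL learner cannot avoid grounding, but the amount it needs can be vanishingly small. Poor decoding accuracy is therefore not evidence that an IGL system is failing. Requiring high accuracy before exploitation can increase regret polynomially.

Three limitations remain. For growing $K$, the warm-up leaves a gap of up to a factor $K$ at short horizons. The characterization excludes perfect policies, because Lemma 1 uses a bounded likelihood ratio. Finally, the reductions are statistical, and we make no claim about running time.

## References

- Auer, Cesa-Bianchi, Freund, Schapire (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*
- Bhattacharya, Valiant (2015). Testing closeness with unequal sized samples. *NeurIPS*.
- Chan, Diakonikolas, Valiant, Valiant (2014). Optimal algorithms for testing closeness of discrete distributions. *SODA*.
- Diakonikolas, Kane (2016). A new approach for testing properties of discrete distributions. *FOCS*.
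- Gerber, Han, Polyanskiy (2023). Minimax optimal testing by classification. arXiv:2306.11085.
- Gerber, Jiang, Polyanskiy, Sun (2023). Kernel-based tests for likelihood-free hypothesis testing. arXiv:2308.09043.
- Gerber, Polyanskiy (2022). Likelihood-free hypothesis testing. arXiv:2211.01126.
- Hu, Farnia, Leung (2024). An information theoretic approach to interaction-grounded learning. arXiv:2401.05015.
- Kothari, Livni (2018). Improper learning by refuting. *ITCS*.
- Maghakian et al. (2022). Personalized reward learning with interaction-grounded learning (IGL). arXiv:2211.15823.
- Vadhan (2017). On learning vs. refutation. *COLT*.
- Xie, Langford, Mineiro, Momennejad (2021). Interaction-grounded learning. *ICML*.
- Xie et al. (2022). Interaction-grounded learning with action-inclusive feedback. arXiv:2206.08364.
- Yao (1982). Theory and applications of trapdoor functions. *FOCS*.
- Zhang, Zhang, Luo, Mineiro (2024). Provably efficient interactive-grounded learning with personalized reward. arXiv:2405.20677.
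- Zhang, Zhang, Luo, Mineiro (2026). Interaction-grounded learning for contextual Markov decision processes with personalized feedback. arXiv:2602.08307.

# Appendix

## A Detailed Proofs

### A.1 Proofs for Section 3

***Proof of Lemma 1.*** Arrange $2N$ samples in pairs, $Z=(Z_{i0},Z_{i1})_{i\le N}$, and define
$$G(Z)=2^{-N}\sum_{\sigma\in\{0,1\}^N}F(Z_{1\sigma_1},\dots,Z_{N\sigma_N}).$$
Let $h_i(y)$ be the same average with the $i$th argument set to $y$. It does not depend on the $i$th pair, and $G=(h_i(Z_{i0})+h_i(Z_{i1}))/2$. Put
$$D(Z,y)=\sum_i\big(h_i(y)-G(Z)\big).$$

Start from $Z^0\sim Q^{2N}$. Replace each entry by a fresh draw from $B$ at the rings of its own rate-one Poisson clock. At time $t$ the entries are i.i.d. with law $\mu_t=Q_{1-e^{-t}}$. Run until $\tau=-\log(1-\varepsilon)\le2\varepsilon$, so that $\mu_\tau=Q_\varepsilon$, and set
$$\psi(y)=\int_0^\tau e^{-t}D(Z^t,y)\,dt .$$
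For all $w\in[0,1]$ and $t\le\tau$ we have $P_w\le Q/\gamma\le2\mu_t/\gamma$.

*Two estimates at a fixed time.* Condition on $F$, and let $y$ and the entries of $Z$ be i.i.d. with law $\mu$. As a function of $\sigma$, $F$ has variance at most $1/4$. Its first-order Fourier coefficients are $(h_i(Z_{i1})-h_i(Z_{i0}))/2$. Bessel's inequality and exchangeability give
$$\sum_i\mathbb E\big(h_i(y)-h_i(Z_{ik})\big)^2\le1\qquad(k=0,1).\tag{1}$$
By convexity and Cauchy–Schwarz, $\mathbb E D(Z,y)^2\le N$.

Let $F=\sum_SF_S$ be the Hoeffding decomposition under $\mu^N$, and let $G_S$ be the average of $F_S$ over $\sigma$. Terms that use different sets of entries are orthogonal. So the $G_S$ are orthogonal, and $\mathbb EG_S^2=2^{-|S|}\mathbb EF_S^2$. Since $\int h_i\,d\mu=\sum_{S\not\ni i}G_S$, we have $\int D(Z,\cdot)\,d\mu=-\sum_S|S|G_S$. Hence
$$\mathbb E\Big(\int D(Z,\cdot)\,d\mu\Big)^2=\sum_S|S|^22^{-|S|}\,\mathbb EF_S^2\le\tfrac98\operatorname{Var}F\le1.\tag{2}$$

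*The slope.* Replacing $Z_{ik}$ by $y$ changes $G$ by $(h_i(y)-h_i(Z_{ik}))/2$. These changes sum over $(i,k)$ to $D(Z,y)$. By Dynkin's formula,
$$U_s=G(Z^s)-G(Z^0)-\int_0^s\!\!\int D(Z^t,\cdot)\,dB\,dt$$
is a martingale. Its second moment is the expected sum of squared jumps. Thus (1) and $B\le2\mu_t/\gamma$ give $\mathbb EU_\tau^2\le\tau/\gamma$.

Because $B-\mu_t=e^{-t}(B-Q)$,
$$(v-b)\Delta\psi=\int\psi\,d(Q-B)=G(Z^0)-G(Z^\tau)+U_\tau+\int_0^\tau\!\!\int D(Z^t,\cdot)\,d\mu_t\,dt .$$
By (2), the last term has second moment at most $\tau^2$. By Markov's inequality, $G(Z^0)\ge3/4$ and $G(Z^\tau)\le1/4$, except with total probability $0.16$. The last two terms are each at most $1/8$ in absolute value, except with probability $64(\tau/\gamma+\tau^2)\le0.02$. Outside these events, $\Delta\psi\ge1/4$.

*The norm.* Cauchy–Schwarz in $t$ gives $\mathbb E\|\psi\|^2\le2\tau^2N/\gamma$. So $\|\psi\|^2\le40\tau^2N/\gamma$, except with probability $0.05$. Output $\psi/\sqrt{40\tau^2N/\gamma}$. ∎

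***Proof of Theorem 1.*** Fix a code and $(b,v)$ with $2b+2\gamma\le v\le1-2\gamma$. Let $B,Q$ be as in Lemma 1, and set
$$g=v-b\ge2\gamma,\qquad\varepsilon=\frac{2400\,\mathcal R}{\gamma T},\qquad N=\Big\lceil\frac{T}{4Kd}\Big\rceil\le\frac{T}{2Kd}.$$
For small enough $c$, we have $\varepsilon\le\gamma/10^4$.

*Instances.* Contexts are uniform. For $\theta\in\{1,\dots,K-1\}^d$, let $R(x,0)=b$ and $R(x,1)=v-\varepsilon g/2$. For $a\ge2$, let $R(x,a)=v$ if $\theta_x=a$, and $R(x,a)=v-\varepsilon g$ otherwise.

Assumption 2 holds for each $\theta$. Every action that is not best for its context costs at least $\varepsilon\gamma$, and action $0$ costs at least $\gamma$. The feedback laws are $B$, $Q_{\varepsilon/2}$, $Q$ and $Q_\varepsilon$. A trainer can simulate all of them without knowing $b$ or $v$.

Consider the prior under which the coordinates of $\theta$ are independent, each equal to $1$ with probability $1/2$ and otherwise uniform on $\{2,\dots,K-1\}$. Draw a uniform context $x$, a uniform action $a\ge2$, and $\theta_{-x}$ from the prior. Call $\theta_x=1$ the null and $\theta_x=a$ the alternative. Their equal mixture is the prior, with $x$ independent of $\theta$. So under either one, the expected regret incurred in context $x$ is at most $2\mathcal R/d$.

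Let $T_{xa}$ count the plays of $a$ in context $x$. Under the null, $a$ is independent of the run, so
$$\Pr(T_{xa}>N)\le\frac{2\mathcal R}{d\varepsilon\gamma(K-2)N}\le\frac{24\,\mathcal R}{\varepsilon\gamma T}=0.01 .$$
Under the alternative, suppose $T_{xa}\le N$. Then either $x$ occurs fewer than $T/(2d)$ times, or at least $T/(4d)$ plays at $x$ are suboptimal. Therefore
$$\Pr(T_{xa}\le N)\le e^{-T/(8d)}+\frac{8\mathcal R}{\varepsilon\gamma T}\le0.01 .$$

*The test.* Draw in advance $x,a,\theta_{-x}$, the contexts, all random coins, a pool of $T$ samples from $Q$, and a pool of $n_1=\lceil200\varepsilon T\rceil$ samples from $B$. Define $F(y_1,\dots,y_N)$ by running the learner. Answer its $i$th play of $(x,a)$ with $y_i$, and answer all other plays from the pools. Set $F=1$ if it requests an $(N+1)$st play of $(x,a)$. Set $F=0$ if the run ends or a pool runs out first.

An unrestricted simulation uses at most $\varepsilon T+\mathcal R/\gamma\le2\varepsilon T$ draws from $B$ in expectation. So the pool runs out with probability at most $0.01$, and $F$ meets the hypotheses of Lemma 1.

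A second pool of $n_1$ draws from $B$ covers the needs of that lemma, except with probability $0.005$. We obtain a trainer that uses $2n_1$ draws from $B$ and $T+2N\le2T$ draws from $Q$. With probability at least $3/4$, it attains strength
$$\frac{c}{\varepsilon\sqrt N}\gtrsim\frac{\sqrt{KdT}}{\mathcal R}.$$
Strength is at most $2$, so $\mathcal R\gtrsim\sqrt{KdT}$. In particular, $2n_1=O(\mathcal R)$.

*The consequence.* Let $\mathcal R^\star(s)$ be the minimax regret of the tabular problem at horizon $s$. Expected regret is nonnegative in every round, so $\mathcal R^\star$ is nondecreasing. Restarting shows that it is subadditive.

Let $s\ge40Kd$. Either $\mathcal R^\star(s)\ge cs$, or the first claim applies with $\mathcal R\downarrow\mathcal R^\star(s)$. In both cases $\mathcal R^\star(s)\gtrsim\sqrt{Kds}$, and $\Phi_{2\gamma}(t)\lesssim\mathcal R^\star(s)$ for $t\in\{2s,2s+1\}$. For $t<80Kd$, subadditivity gives
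$$\mathcal R^\star(t)\ge\frac{\mathcal R^\star(80Kd)}{\lceil80Kd/t\rceil}\gtrsim t.$$
Hence $\Phi_{2\gamma}(t)\lesssim\mathcal R^\star(t)\le\mathcal R^\star(T)$ for all $t\le T$. ∎

### A.2 Proofs for Section 4

***Proof of Lemma 2.*** Let $b=V(\pi_{\rm bad})$, $g=v'-b\ge b+\gamma/2$, and $\zeta=\gamma\rho/64$. Clipping moves a value $z$ by at most $\rho z^2/4$. So the good decoder keeps slope at least $\rho/2$, and it has second moment at most $2$ under every $P_w$.

The squares of clipped decoders lie in $[0,\rho^{-2}]$. By the Chernoff and Bernstein inequalities and a union bound, the following hold for all decoders and sampled policies, with probability at least $1-T^{-2}$:

- A true second moment of at most $2$ is estimated as at most $4$.
- A true second moment above $8$ is estimated as above $4$.
- If the true second moment is at most $8$, the mean is estimated to within $\zeta$.

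Thus the good decoder survives. Among survivors, the output maximizes the true objective $(V(\pi)-b)\Delta\psi$ to within $4\zeta$.

Since $|V(\pi)-b|\le g$, comparison with the best policy and the good decoder gives
$$|\Delta\psi|\ge\rho/2-4\zeta/g\ge\rho/4.$$
Comparison with the best policy and $\pm\psi$ then gives
$$\operatorname{sign}(\Delta\psi)\,(V(\pi)-b)\ge g-4\zeta/|\Delta\psi|\ge g-\gamma/4>b .$$
As $V(\pi)\ge0$, the sign must be positive, and $V(\pi)\ge v'-\gamma/4$.

Finally, $\mathbb E_b\psi^2$ and $\mathbb E_{v'}\psi^2$ are at most $8$. Since $b\le1/2$ and $v'\ge\gamma/2$, the moment bounds follow. ∎

***Proof of Lemma 3.*** Set $\eta=\frac14\sqrt{d/(Kt)}$ and $\lambda=\eta K/\rho$. Since $\sqrt{Kdt}/(2\rho)\le\Phi(t)<t$, we have $\lambda\le1/2$. In round $s$, EXP4 draws its action from $p_s$, where
$$p_s(a)=(1-\lambda)\sum_\pi q_s(\pi)\pi(a|x_s)+\frac\lambda K,\qquad \hat g_s(\pi)=\frac{\pi(a_s|x_s)\psi(y_s)}{p_s(a_s)},\qquad q_{s+1}\propto q_se^{\eta\hat g_s},$$
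and $q_1$ is uniform. Here $|\eta\hat g_s|\le1$. The inequality $e^z\le1+z+z^2$ for $z\le1$ gives, for an optimal $\pi^\star$,
$$\sum_s\big(\hat g_s(\pi^\star)-\langle q_s,\hat g_s\rangle\big)\le\frac{\log|\Pi|}{\eta}+\eta\sum_s\langle q_s,\hat g_s^2\rangle .$$
Given the past, $\hat g_s(\pi)$ has mean $\mathbb E_0\psi+V(\pi)\Delta\psi$, and $\langle q_s,\hat g_s^2\rangle$ has mean at most $32K/\gamma$. Hence
$$\sum_s\mathbb E[V^\star-V(q_s)]\le\frac4\rho\Big(\frac{d\log K}{\eta}+\frac{32\eta Kt}{\gamma}\Big)=\tilde O\Big(\frac{\sqrt{Kdt}}{\rho}\Big).$$
The summands are nonnegative, and their sum is $t\,\mathbb E[V^\star-V(\hat\pi)]$. Uniform exploration adds regret at most $\lambda t\le\sqrt{Kdt}/\rho$. ∎

***Proof of Theorem 2.*** The lower bound is Theorem 1. For the upper bound we may assume $W<T$.

*Warm-up.* In each repetition, $\pi^\star$ has $u_0$ accepted samples with probability at least $1-e^{-3}$. So each repetition yields a decoder of strength $\rho_0$ with probability at least $1/2$. The set $\mathcal F$ therefore contains one, except with probability $T^{-2}$.

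Since $|\mathcal F|\le J|\Pi|$, selection needs $m=\tilde O(d/\rho_0^2)$ samples per policy. A batch of $2Km$ uniform rounds supplies them for all of $\Pi$, except with probability $|\Pi|e^{-m/4}\le T^{-2}$. The warm-up thus lasts $\tilde O(W)$ rounds. Lemma 2 gives $V(\pi^\circ)\ge V^\star-\gamma/4$ and $\Delta\psi^\circ\ge\rho_0/4$.

*Invariant.* We show that $V^\star-\gamma/2\le V(\pi_t)\le V^\star$ in every epoch. The upper inequality holds because $\pi_t$ is a mixture over $\Pi$. If the invariant holds at $t$, then $(V(\pi_{\rm bad}),V(\pi_t))$ is admissible for $\rho_{\gamma/2}$. So step 1 returns a decoder as in Lemma 2, except with probability $2T^{-2}$.

By Bernstein's inequality, both estimates in step 3 are accurate to $\gamma\rho_0/64$, except with probability $T^{-2}$. If $\hat\pi$ is accepted, then $V(\hat\pi)\ge V(\pi^\circ)-\gamma/4$. If it is rejected, then $V(\pi^\circ)>V(\hat\pi)$. In both cases the invariant persists and $V(\pi_{2t})\ge V(\hat\pi)$.

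*Total cost.* Epoch $t$ lasts at least $t$ rounds, so only epochs with $t\le T$ begin. All failure events together contribute $O(1)$ regret.

By Lemma 3, the expectation of $V^\star-V(\pi_{2t})$, restricted to no failure so far, is $\tilde O(\Phi(t)/t)$. This is trivially true when $\Phi(t)=t$, and such an epoch costs at most $\Phi(t)$. In any other epoch the costs are as follows:

- Training costs $\tilde O(n+\Phi(t/2))$, and $n\le\Phi(t)$.
- Selection costs $\tilde O(\rho^{-2})$, and $\rho^{-2}\le4\Phi(t)^2/t\le4\Phi(t)$.
- Step 2 costs $\tilde O(\Phi(t))$, and step 3 costs $\tilde O(W)$.

Summing over the $O(\log 2T)$ epochs proves the upper bound.

For the last claim, let $t_0\ge2$ be the first $t$ with $\Phi(t)<t$. If there is no such $t\le T$, then $\bar\Phi_{\gamma/2}(T)=T$. Otherwise the minimizing $n$ satisfies $n\le t_0$ and $Kd/\rho_{\gamma/2}(n,t_0)^2\le t_0$. So $W\le(K+2)t_0$, while $\bar\Phi_{\gamma/2}(T)\ge t_0-1\ge t_0/2$. ∎

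### A.3 Proofs for Section 5

***Proof of Lemma 4(a).*** Write $p=P_b$, $q=P_v$, $\delta=P_1-P_0$, $g=v-b\ge\gamma$ and $k=\min\{u,M\}$. Both $p$ and $P_{1/2}$ are at most $q/\gamma$.

Let $N_y$ be the count of symbol $y$ in $k$ draws from $q$. Set $\omega_y=k/(1+N_y)$ and $\bar\omega_y=1/(q_y+1/k)$. With $\hat p,\hat q$ the empirical laws of $n$ further draws each, define
$$\psi(y)=\omega_y(\hat q_y-\hat p_y).$$

Put $\chi=\sum\omega\delta^2$ and $\bar\chi=\sum\bar\omega\delta^2$. By Cauchy–Schwarz,
$$\bar\chi\ge\frac{4\alpha^2}{1+M/k}\ge\frac{2\alpha^2k}{M},\qquad\bar\chi^2\le\chi\sum\frac{\delta^2\bar\omega^2}{\omega}.$$
The last sum has mean $\bar\chi$. The binomial bound $\mathbb E(1+N_y)^{-2}\le2/(kq_y)^2$ gives
$$\mathbb E\,q_y\omega_y^2\le\min\{2/q_y,\ q_yk^2\}\le4\bar\omega_y.$$
By Markov's inequality, with probability at least $0.97$,
$$\chi\ge\bar\chi/100,\qquad\sum q\omega^2\delta^2\le400\bar\chi,\qquad\sum q^2\omega^2\le400k .$$

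Condition on such counts. Then $\Delta\psi$ has mean $g\chi$ and variance $O(\bar\chi/n)$, and $\mathbb E\|\psi\|^2\lesssim\bar\chi+k/n$. Since $n\bar\chi\ge n\kappa^2\ge C$, with overall probability at least $0.9$ we have $\Delta\psi>0$ and
$$\frac{(\Delta\psi)^2}{\|\psi\|^2}\gtrsim\min\{\bar\chi,\ n\bar\chi^2/k\}\ge\kappa^2 .$$
Write this as $\Delta\psi\ge c_1\kappa\|\psi\|$.

It remains to normalize. Using $n$ fresh draws from each law, form the difference of means $\hat s$, which estimates $g\Delta\psi$. Its variance is at most $4\|\psi\|^2/n$. For large $C$, it is within a factor of $2$ of its mean with probability at least $0.9$. Then $c_1\gamma\kappa\,\psi/(2\hat s)$ has strength $c_1\gamma\kappa/4$. ∎

***Proof of Lemma 4(b).*** Take $(b,v)=(0,1/2)$, $\ell=\lfloor M/2\rfloor$ and $\beta=8\alpha$. Use the symbols $(j,z)\in[\ell]\times\{\pm1\}$, and call $j$ the *cell*.

Draw independent uniform signs $\sigma_j$. If $u\le\ell$, draw independent $\xi_j\sim\mathrm{Bernoulli}(u/(2\ell))$. Otherwise set $\xi\equiv0$. Define $P_w=\nu_w/Z$, where
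$$\nu_w(j,z)=\frac{1+\beta(2w-1)\sigma_jz}{2\ell}+\frac{\xi_j}{2u},\qquad Z=1+\frac1u\sum_j\xi_j .$$
With probability at least $13/14$ we have $Z\le8$, and then $\mathrm{TV}(P_0,P_1)=\beta/Z\ge\alpha$.

Consider a trainer of strength $\rho$. Feed it from Poisson samples with intensities $8n\nu_0$ and $8u\nu_{1/2}$. These contain enough points except with probability $0.015$. Let $\psi$ be the output, and put $a_j=(\psi(j,1)-\psi(j,-1))/2$. Then
$$\Delta\psi=\frac{2\beta}{\ell Z}\sum\sigma_ja_j,\qquad\|\psi\|^2\ge\frac1Z\sum a_j^2\Big(\frac1\ell+\frac{\xi_j}u\Big).$$
So with probability above $2/3$,
$$\sum a_j^2\le8\ell,\qquad\sum\xi_ja_j^2\le8u,\qquad\rho\le\frac{2\beta}{\ell}\sum\sigma_ja_j.\tag{3}$$
This already gives $\rho\lesssim\alpha$.

Given the data and the trainer's coins, the $a_j$ are fixed and the pairs $(\sigma_j,\xi_j)$ are independent across cells. Let $s_j$ be the posterior mean of $\sigma_j$. It vanishes outside the set $\mathcal O$ of cells that contain a sample point. We now exclude three events, each of probability at most $0.1$.

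*(i) Large posterior means.* The only points that carry information about $\sigma_j$ are those in cell $j$ generated by the first term of $\nu_0$. Their number has mean $8n/\ell$ and is independent of $\sigma_j$, and each carries at most $\beta^2$ nats. Pinsker's inequality gives $\mathbb Es_j^2\le16n\beta^2/\ell$. So we may assume $\sum s_j^2\le160n\beta^2$.

*(ii) Large fluctuations.* When $\sum a_j^2\le8\ell$, Chebyshev's inequality lets us assume $\sum(\sigma_j-s_j)a_j\le\sqrt{80\ell}$.

*(iii) Large values on observed cells, when $u\le\ell$.* Let $j\in\mathcal O$. The likelihood ratio of $\xi_j=1$ to $\xi_j=0$ is at least $e^{-16}\ell/(2u)$, and the prior odds are at least $u/(2\ell)$. So $\xi_j=1$ has posterior probability at least an absolute constant $c_0$. By the exponential Markov inequality,
$$\Pr\Big(\sum\xi_ja_j^2\le8u\ \Big|\ \text{data, coins}\Big)\le\exp\Big(1-\frac{c_0}2\sum_{j\in\mathcal O}\min\Big\{1,\frac{a_j^2}{8u}\Big\}\Big).$$
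On (3), we may therefore assume that the last sum is at most $C$.

Some outcome satisfies (3) and avoids all three events. Fix one.

If $u>\ell$, Cauchy–Schwarz gives $\sum s_ja_j\lesssim\beta\sqrt{n\ell}$. If $u\le\ell$, at most $C$ observed cells have $a_j^2>8u$, and they contribute $O(\sqrt\ell)$ to $\sum s_ja_j$. The other observed cells have $\sum a_j^2\lesssim u$, and they contribute $O(\beta\sqrt{nu})$. In both cases,
$$\rho\lesssim\frac\beta\ell\Big(\sqrt\ell+\beta\sqrt{n\min\{u,\ell\}}\Big).$$
Together with $\rho\lesssim\alpha$, this proves the claim. ∎

***Proof of Theorem 3.*** We first show that $\Phi_\gamma(t)\asymp\min\{t,H(t)\}$ for each fixed $\gamma\le1/2$. Write $H=H(t)$. For $n\le t$,
$$\frac{Kdt}{\kappa(n,t)^2}\asymp\frac{Kdt}{\alpha^2}+\frac{KdM(M+t)}{n\alpha^4}.\tag{4}$$

For the upper bound, take $n=\lceil C'H\rceil$ with $C'$ large, and $u=\lfloor t/3\rfloor$. If $n>u$, then $t\lesssim H$ and there is nothing to prove. Otherwise (4) is $O(H^2)$, so $n\kappa(n,u)^2\gtrsim n^2/H^2\ge C'^2$. Lemma 4(a) applies and gives $\Phi_\gamma(t)\lesssim H$.

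For the lower bound, only $n\le t$ matters. Lemma 4(b) and (4) give
$$n+\frac{\sqrt{Kdt}}{\rho_\gamma(n,t)}\gtrsim\min\Big\{H,\ \frac{\sqrt{KdtM}}{\alpha}\Big\}.$$
If $t\le KdM/\alpha^2$, the second entry is at least $t$. Otherwise $t\ge\max\{M,\alpha^{-2}\}$, and the second entry is $\gtrsim H$.

Since $H$ is increasing, $\bar\Phi_\gamma(T)\asymp\min\{T,H(T)\}$. Theorem 2 now gives the lower bound, and the upper bound for fixed $K$.

For general $K$, put
$$u_\star=\frac d{\alpha^2}+\frac{\sqrt{dM}}{\alpha^2}+\Big(\frac{dM^2}{\alpha^4}\Big)^{1/3},\qquad u=\lceil C'u_\star\rceil .$$
Then
$$\frac d{\kappa(u,u)^2}\le\frac d{\alpha^2}+\frac{dM}{u\alpha^4}+\frac{dM^2}{u^2\alpha^4}\lesssim u_\star.$$
So Lemma 4(a) applies and gives $W\lesssim Ku_\star$. When $T\ge K^2(M+\sqrt{dM}/\alpha^2)$, the last two terms of $Ku_\star$ are each at most $H(T)$. For the first term, $\min\{T,Kd/\alpha^2\}\le\sqrt{KdT}/\alpha$. Hence $\min\{T,W\}\lesssim\min\{T,H(T)\}$. ∎

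***Proof of Theorem 4.*** Given an admissible $(b,v)$, simulate the instance in which action $0$ has mean reward $b$ and every other action has mean reward $v$. Each play of action $0$ costs at least $\gamma$. So it is played more than $n=\min\{T,\lceil8\mathcal R/\gamma\rceil\}$ times with probability at most $1/8$.

The simulation is therefore a trainer that uses $n$ draws from $P_b$ and $T$ draws from $P_v$, and succeeds with probability at least $3/4$. Thus $\rho\le\rho_\gamma(n,T)$, and Lemma 4(b) gives the bound. ∎
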